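# Decidable and Undecidable Theories of Feature Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Backofen and Smolka showed that, over infinitely many sorts and features, feature graphs and feature trees have the same decidable first-order theory. Their descriptions therefore cannot observe structure sharing. We ask what happens to the theory of feature graphs when sharing can be observed, as it can as soon as there are only finitely many features. Throughout we assume at least two features.

Over a finite signature, the feature graphs whose strongly connected components have at most $s$ nodes have a decidable theory for $s=1$, and so do the acyclic ones. For every $s\ge 2$, and for unrestricted feature graphs, the theory is many-one equivalent to true arithmetic. Over an infinite signature with arity constraints, all these theories are equivalent to true arithmetic. The same holds over every signature if path equations expressing token identity are added, and it holds for feature pregraphs without any addition to the language.

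## 1 Introduction

Feature descriptions have two customary interpretations. Logic programming uses feature trees. Computational linguistics uses feature graphs, in which two paths may lead either to one shared node or to two copies of the same value. Backofen and Smolka [2] proved that the two interpretations are elementarily equivalent: both are models of a complete and decidable theory $FT$. They assume infinitely many sorts and infinitely many features.

The assumption on features prevents a description from saying that it has listed all features of an object. Suppose instead that $f$ and $g$ are the only features, and let $\ell$ be the one-node graph of sort $A$ without edges. The description

$$Ax\wedge xf\ell\wedge xg\ell$$

has one solution among trees. Among graphs it has two, since the leaf may or may not be shared. So graphs now have a first-order theory of their own. In this paper we determine whether it is decidable.

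### 1.1 Theories of Feature Graphs

Let $\mathcal G_\infty$ be the feature graph structure of [2], whose elements are finite rooted graphs up to isomorphism. Let $\mathcal G_0$ be its substructure of acyclic graphs. For $1\le s<\infty$, let $\mathcal G_s$ consist of the graphs whose strongly connected components have at most $s$ nodes.

An *arity constraint* lists the features of the root. With finitely many features, arity constraints are definable and add nothing to the language of [2]. For signatures with at least two features we obtain the following classification. "Arithmetic" means many-one equivalent to the theory of $(\mathbb N,+,\cdot)$.

| Signature and language | $\mathcal G_0,\ \mathcal G_1$ | $\mathcal G_s$, $2\le s\le\infty$ |
|---|---|---|
| finite signature | decidable | arithmetic |
| infinite signature, with arity constraints | arithmetic | arithmetic |
| any signature, with token identity | arithmetic | arithmetic |

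In particular, the graph model of $FT$ becomes as hard as arithmetic when it is given arity constraints. We also treat the pregraph structure $\mathcal F$, which is shown in [2] not to be a model of $FT$. Its theory is as hard as arithmetic already in the original language.

The first two rows rest on one observation. Solutions of a description like the one above correspond to ways of gluing the direct subgraphs together, and a formula can count these up to any fixed threshold. With cycles, such counts suffice to read a finite relation off a graph. Without cycles other than loops, and over a finite signature, they depend only on a part of each graph of bounded size.

### 1.2 Related Work

The corresponding theories of trees are decidable. Over a finite signature, feature trees are constructor trees, and Maher's theorem [8] applies. Over infinite alphabets, arity constraints give the theory $CFT$ of Smolka and Treinen [10], which is complete and decidable [3]. Backofen's thesis [1] points out that feature graphs do not provide the right semantics for $CFT$. We know of no earlier result on whether the theory they do provide is decidable.

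Smolka [9] proved that satisfiability of quantified descriptions in arbitrary feature algebras is undecidable. Kepser and Mönnich [7] proved undecidability for monadic second-order logic interpreted inside feature graphs. In our setting there is one fixed structure, and variables range over whole graphs.

Several techniques are borrowed. The subterm relation is known to make the theory of terms undecidable [12, 11], and Lemma 4.2 uses the subgraph relation in that spirit. The new step is to define this relation. Our extension lemma follows the pattern of the game arguments for trees [3, 4], and we pass from it to an algorithm by bounding quantifiers as Ferrante and Rackoff do [5]. The arguments for trees use that a tree is determined by its root and its direct subtrees. Section 7 supplies a replacement for this fact.

### 1.3 Organization of the Paper

Section 2 fixes the structures and languages, and Section 3 introduces gluings. Section 4 isolates what is needed to interpret arithmetic. Section 5 provides it for pregraphs and token identity, and Section 6 for arity constraints. Section 7 studies the cores of graphs. Section 8 gives the decision procedure and concludes the classification.

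## 2 Preliminaries

A signature consists of recursive alphabets SOR of **sorts** and FEA of **features**. It is **finite** if both alphabets are finite. We allow SOR to be empty, and we always assume two distinct features $f$ and $g$. The letter $h$ ranges over features. A **path** is a word over FEA.

A **graph** has finitely many nodes and finitely many edges. Each node carries at most one sort. Edges are labeled with features, and distinct edges leaving a node have distinct labels. These labels form the **arity** of the node. A set of nodes is **closed** if no edge leaves it.

A **pregraph** is a graph whose nodes are variables, together with a root from which every node can be reached. There is at most one root-preserving isomorphism between two pregraphs. A **feature graph** is an isomorphism class of pregraphs. When speaking of its nodes we refer to a representative.

A node $\nu$ **generates** the feature graph with root $\nu$ formed by the nodes reachable from $\nu$. We write $b\sqsubseteq a$, and call $b$ a **subgraph** of $a$, if some node of $a$ generates $b$. If the path $p$ leads from the root of $a$ to a node, then $ap$ is the feature graph that this node generates.

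In the structures $\mathcal G_s$ of the introduction, $Ax$ holds if the root of $x$ has sort $A$, and $xhy$ holds if $xh=y$. The structure $\mathcal F$ is defined in the same way on pregraphs, without passing to isomorphism classes. We consider two further kinds of atomic formulae:

- The **arity constraint** $xF$, for a finite set $F$ of features, holds if the root of $x$ has arity $F$.
- The **sharing constraint** $\mathrm{Share}_{p,q}(x)$ holds if $p$ and $q$ lead from the root of $x$ to the same node. This is token identity, as in the path equations of Kasper and Rounds [6]. It is stronger than $xp=xq$.

If there are sorts, we fix a sort $A$ and give it to all nodes we construct, unless we say otherwise. We use the abbreviation

$$x:[f{:}\,y\ \ g{:}\,z]\quad\text{for}\quad Ax\wedge x\{f,g\}\wedge xfy\wedge xgz,$$

omitting $Ax$ if there are no sorts. The formulae $x:[h{:}\,y]$ and $x:[\,]$ are analogous. The only solution of $x:[\,]$ is called $\ell$.

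A structure is **as hard as arithmetic** if its theory is many-one equivalent to that of $(\mathbb N,+,\cdot)$. All our structures are computable, so their theories reduce to arithmetic. For the converse we will interpret arithmetic without parameters.

## 3 Gluings

Consider a finite family of graphs, called **summands**. A **gluing** of the family is an equivalence relation on their disjoint union such that:

1. no two distinct nodes of one summand are equivalent
2. equivalent nodes agree in sort and arity, and their $h$-successors are equivalent for every $h$ in this arity.

The quotient by a gluing is a graph in which every summand embeds as a closed set. Hence gluing creates no new cycles and no larger strongly connected components.

A gluing of two graphs $a,b$ amounts to an isomorphism from a closed subset of $a$ onto a closed subset of $b$. We write $N(a,b)$ for the number of these gluings, including the empty one.

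A feature graph is **fresh** if no edge enters its root.

**Proposition 3.1** *Let $F$ be a finite set of features and $a_h\in\mathcal G_s$ for $h\in F$. Fix a sort, or the absence of a sort, for the root.*

1. *The fresh $x\in\mathcal G_s$ with such a root, with arity $F$, and with $xh=a_h$ for all $h\in F$ correspond bijectively to the gluings of $(a_h)_{h\in F}$.*
2. *If a feature graph $x$ is not fresh, then for some $h$ the graph $xh$ is not fresh and $x\sqsubseteq xh$.*

**Proof.** Given $x$, each $a_h$ has a unique isomorphism onto the part of $x$ generated by the $h$-successor of the root. Identifying nodes with the same image gives a gluing. If $x$ is fresh, it is recovered by putting a new root on the quotient, and every gluing arises in this way.

A root with an incoming edge lies on a cycle. For the second claim, take the first feature $h$ of this cycle. □

Let $M(a,b)$ be the number of solutions $x$ of $x:[f{:}\,a\ \ g{:}\,b]$. For each fixed $k$, the condition $M(a,b)\ge k$ is expressed by a formula with arity constraints.

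**Proposition 3.2** *We have $M(a,b)\ge N(a,b)$, with equality if $a$ and $b$ are fresh. Moreover, $M(a,b)\ge2$ if and only if $a$ and $b$ have a common subgraph.*

**Proof.** The first claim follows from Proposition 3.1. A nonempty gluing exists if and only if there is a common subgraph. A solution that is not fresh yields $a\sqsubseteq b$ or $b\sqsubseteq a$, and hence also a common subgraph. □

## 4 Outline of the Undecidability Proofs

All our lower bounds are obtained from the following standard coding of numbers by finite sets.

**Lemma 4.1** *Suppose that, in one of our structures, formulae $U(u)$, $u\approx v$ and $T(u,v,c)$ satisfy the following requirements:*

1. *$\approx$ is an equivalence relation on $U$ with an infinite set $I$ of classes*
2. *for every $c$, the relation*
$$R_c=\{([u],[v])\mid u,v\in U,\ u\not\approx v,\ T(u,v,c)\}$$
*is finite*
3. *every finite nonempty irreflexive relation on $I$ is $R_c$ for some $c$.*

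*Then the structure is as hard as arithmetic.*

**Proof.** Quantifying over $c$, we can quantify over the finite nonempty irreflexive relations on $I$. Through their domains we can quantify over the finite nonempty subsets of $I$.

Two such sets have the same size if and only if both are in bijection with a third set disjoint from them. These bijections are irreflexive, so equality of size is definable. Next, $|X|=|Y|+|Z|$ holds if and only if $X$ splits into two sets of sizes $|Y|$ and $|Z|$. Finally, $|X|=|Y|\cdot|Z|$ holds if and only if $X$ maps onto a disjoint set of size $|Y|$ with all fibres of size $|Z|$. This interprets the positive integers with addition and multiplication. □

The elements $c$ will always be constructed in the same way. Let $R$ be a finite nonempty irreflexive relation on $I$. Start with a **base** graph that has, for every class $i$ occurring in $R$, a node $\nu_i$ generating a member of $i$. Every node of the base is to be reachable from some $\nu_i$.

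For each $(i,j)\in R$, add a **pair node** with an $f$-edge to $\nu_i$ and a $g$-edge to $\nu_j$. Then add a sequence of **spine nodes**, one for each pair node. A spine node has an $f$-edge to its pair node and a $g$-edge to the preceding spine node. Both edges of the first spine node go to its pair node. The last spine node is the root. We call the result a **container** for $R$. Containers are fresh.

A node **records** $(u,v)$ if its $f$-successor generates $u$ and its $g$-successor generates $v$. A container is **clean** if only its pair nodes record pairs of inequivalent members of $U$. For this it suffices that no node of the base records such a pair and that no pair node generates a member of $U$.

**Lemma 4.2** *Suppose $U$ and $\approx$ satisfy requirement (1), and $\mathrm{Sub}(w,c)$ is a formula that implies $w\sqsubseteq c$. Suppose every finite nonempty irreflexive relation on $I$ has a clean container $c$ in the structure such that $\mathrm{Sub}(w,c)$ holds for all $w\sqsubseteq c$. Then the structure is as hard as arithmetic.*

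**Proof.** Let $T(u,v,c)$ be $\exists w\,(wfu\wedge wgv\wedge\mathrm{Sub}(w,c))$. Requirement (2) holds because $c$ has finitely many subgraphs. The given container for $R$ satisfies $R_c=R$. □

## 5 Pregraphs and Sharing Constraints

This section does not use arity constraints. The signature may be finite or infinite.

**Theorem 5.1** *The pregraph structure $\mathcal F$ is as hard as arithmetic.*

**Proof.** Let $\mathrm{Comp}(a,b)$ be $\exists x\,(xfa\wedge xgb)$. It holds if and only if every node common to $a$ and $b$ has the same sort and the same outgoing edges in both. Put

$$\mathrm{Sub}(u,t):=\forall v\,(\mathrm{Comp}(t,v)\to\mathrm{Comp}(u,v)).$$

Clearly $u\sqsubseteq t$ implies $\mathrm{Sub}(u,t)$. Conversely, assume $\mathrm{Sub}(u,t)$. Taking $v=t$ gives $\mathrm{Comp}(u,t)$.

Suppose the root $\nu$ of $u$ is not a node of $t$. Let $v$ have the single node $\nu$, with either no edge or an $f$-loop, chosen so that the edges of $\nu$ in $v$ and in $u$ differ. Then $v$ is compatible with $t$ but not with $u$, a contradiction. So $\nu$ is a node of $t$, and compatibility gives $u\sqsubseteq t$.

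Let $U(u)$ say that $u$ has no subgraph other than itself, that is, that $u$ has one node. Let $u\approx v$ be $u\doteq v\vee\neg\mathrm{Comp}(u,v)$. On $U$ this says that $u$ and $v$ have the same node, so there are infinitely many classes. A container whose base has no edges is clean, and Lemma 4.2 applies. □

**Theorem 5.2** *For $0\le s\le\infty$, the structure $\mathcal G_s$ with sharing constraints is as hard as arithmetic.*

**Proof.** Put

$$\mathrm{Reach}(x):=\forall z\,\bigl(zfx\wedge zgx\wedge\mathrm{Share}_{ff,gf}(z)\to\mathrm{Share}_{fg,gg}(z)\bigr).$$

Suppose the root of $x$ has $f$-successor $\mu$ and $g$-successor $\nu$. We claim that $\mathrm{Reach}(x)$ holds if and only if $\nu$ is reachable from $\mu$. If it is reachable, then two copies of $x$ that share $\mu$ also share $\nu$. If it is not, glue two copies of $x$ along exactly the nodes reachable from $\mu$ and add a root. The resulting $z$ refutes $\mathrm{Reach}(x)$.

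Hence $\exists x\,(xft\wedge xgu\wedge\mathrm{Reach}(x))$ defines $u\sqsubseteq t$. Let $U(u)$ say that $g$ is undefined on every subgraph of $u$, and let $\approx$ be equality. The set $U$ is infinite. A container whose base is a disjoint union of members of $U$ is clean, and Lemma 4.2 applies. □

## 6 Arity Constraints

In this section the language has arity constraints but no sharing constraints. We need three separate arguments.

### 6.1 Unrestricted Cycles

**Lemma 6.1** *$\mathcal G_\infty$ is as hard as arithmetic.*

**Proof.** Let $U(u)$ be $M(u,u)=2$, and let $u\approx v$ be $M(u,v)\ge2$.

By Proposition 3.2, the only gluings of a member $u$ of $U$ with itself are the empty one and the identity. So $u$ is strongly connected, and its underlying unrooted graph has no nontrivial automorphism. For $u,v\in U$, the same proposition shows that $u\approx v$ holds if and only if the underlying graphs are isomorphic.

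To see that there are infinitely many classes, let $u$ be an $f$-cycle of length at least 2 with a $g$-loop at the root. Then $N(u,u)=2$. A solution of $x:[f{:}\,u\ \ g{:}\,u]$ that is not fresh would be generated by a node of $u$. Only the root generates $u$, so both edges of this node would lead to the root. There is no such node. Hence $u\in U$, and requirement (1) of Lemma 4.1 holds.

Let $T(u,v,c)$ be

$$M(u,c)\ge2\ \wedge\ M(v,c)\ge2\ \wedge\ \exists w\,\bigl(w:[f{:}\,u\ \ g{:}\,v]\wedge M(w,c)\ge5\bigr).$$

For $u,v\in U$ the first two conjuncts imply $u,v\sqsubseteq c$, which gives requirement (2).

For requirement (3), let $c$ be a container for $R$ whose base is the disjoint union of one representative of each class occurring in $R$. It is clean. Let $u,v\in U$ be inequivalent. Then $M(u,v)=1$, so the only possible $w$ consists of a new root over disjoint copies of $u$ and $v$. Since $w$ and $c$ are fresh, $M(w,c)=N(w,c)$.

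The graph $w$ has five closed sets: $\emptyset$, $u$, $v$, $u\cup v$ and $w$. The nonempty closed strongly connected subsets of $c$ are the components of the base. These are pairwise nonisomorphic and have no nontrivial automorphisms. Moreover, at most one node of $c$ records $(u,v)$. Hence each of the five sets is the domain of at most one gluing with $c$. Consequently $N(w,c)\ge5$ holds if and only if $w\sqsubseteq c$, that is, if and only if a pair node records $(u,v)$. Thus $R_c=R$. □

### 6.2 Bounded Cycles

Let $2\le s<\infty$. There may now be only finitely many strongly connected graphs, so the preceding proof does not apply. Instead we use one short cycle to test gluings for symmetry.

A gluing of $a$ with itself, seen as an isomorphism $\rho$ between closed subsets of $a$, is **asymmetric** if $\rho\ne\rho^{-1}$. Let $\mathrm{asym}(a)$ be the number of these gluings.

Put $k=\lfloor s/2\rfloor$, so that $2k\le s<4k$. A **ring over** $a$ is a $z\in\mathcal G_s$ such that the graphs $z_i=zf^i$ satisfy:

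1. $z_0,\dots,z_{2k-1}$ are pairwise distinct, and $z_{2k}=z_0$
2. $z_i:[f{:}\,z_{i+1}\ \ g{:}\,a]$ for $i=0,k$, and $z_i:[f{:}\,z_{i+1}]$ for the other $i<2k$.

Let $\mathrm{ring}(a)$ be the number of rings over $a$. A formula can compare this number with any constant.

**Proposition 6.2** *We have $\mathrm{ring}(a)\ge\mathrm{asym}(a)$, with equality if $a$ is fresh.*

**Proof.** Glue two copies of $a$ along $\rho$. Add an $f$-cycle with nodes $0,\dots,2k-1$, and add $g$-edges from $0$ and $k$ to the roots of the two copies. With root $0$ this is a graph $z_\rho\in\mathcal G_s$, and it determines $\rho$.

Two nodes of the cycle generate the same feature graph if and only if an automorphism of the underlying graph maps one to the other. Because of the arities, the only possible nontrivial rotation of the cycle is by $k$. This rotation must exchange the two copies of $a$ node by node, which is well defined exactly if $\rho=\rho^{-1}$. So $z_\rho$ is a ring if and only if $\rho$ is asymmetric.

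Now let $z$ be any ring over $a$. Since $zf^{2k}=z$, an automorphism of the underlying finite graph moves the root along $f^{2k}$. So the root lies on an $f$-cycle. By condition (1) the length of this cycle is a multiple of $2k$. It is at most $s$ and therefore equals $2k$. If $a$ is fresh, the targets of the two $g$-edges cannot reach the cycle, and $z$ is some $z_\rho$. □

A graph is **reduced** if distinct nodes generate distinct feature graphs. A reduced graph has no asymmetric gluing.

**Lemma 6.3** *There is a formula $\mathrm{Sub}(u,t)$ that implies $u\sqsubseteq t$ in $\mathcal G_s$, and that is equivalent to $u\sqsubseteq t$ whenever $t$ is reduced and acyclic.*

**Proof.** For $h\in\{f,g\}$, let $\mathrm{Test}_h(u,e)$ be

$$\begin{aligned}\exists y,w,x\,\bigl(&y:[h{:}\,e]\ \wedge\ w:[f{:}\,y\ \ g{:}\,y]\ \wedge\ x:[f{:}\,w\ \ g{:}\,u]\\&\wedge\ \mathrm{ring}(y)=0\ \wedge\ \mathrm{ring}(w)=2\ \wedge\ \mathrm{ring}(x)=2\bigr).\end{aligned}$$

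Let $\mathrm{Sub}(u,t)$ say that $e:[f{:}\,t]$ has exactly one solution $e$, and that this solution satisfies $u\ne e$, $\mathrm{Test}_f(u,e)$ and $\mathrm{Test}_g(u,e)$.

*Part I.* Assume $\mathrm{Sub}(u,t)$. A fresh solution of $e:[f{:}\,t]$ always exists, so $e$ is fresh. By Proposition 3.1, the formula $y:[h{:}\,e]$ has a unique solution $y_h$, and both $y_h$ and the witness $w$ of $\mathrm{Test}_h$ are fresh. Hence

$$\mathrm{asym}(y_h)=0,\qquad\mathrm{asym}(w)=2,\qquad\mathrm{asym}(x)\le2.$$

Let $\nu_1,\nu_2$ be the successors of the root of $w$. The only gluing of $w$ with itself that involves the root is the identity. So $\nu_1=\nu_2$ would give $\mathrm{asym}(w)=\mathrm{asym}(y_h)$. Therefore $\nu_1\ne\nu_2$.

If two distinct nodes generate the same fresh graph, then neither reaches the other. Otherwise they would reach the same set of nodes, by cardinality, and so lie on a cycle. The isomorphism between the parts they generate is therefore asymmetric.

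Applied to $\nu_1,\nu_2$, this gives two asymmetric gluings $\rho$ and $\rho^{-1}$. If the $h$-successors of $\nu_1$ and $\nu_2$ were distinct, they would give two more. So $\nu_1$ and $\nu_2$ lie over a single copy $V$ of $e$, and $\rho$ is the identity on $V$ together with $\nu_1\mapsto\nu_2$.

Regard $w$ as a closed subset of $x$. Suppose a node $\mu\notin V$ of $x$ reaches neither $\nu_1$ nor $\nu_2$. Extending $\rho$ by the identity on the nodes reachable from $\mu$ then gives a third asymmetric gluing of $x$, which is impossible. We have shown, for $h=f$ and for $h=g$:

$$\text{every }u'\sqsubseteq u\text{ satisfies }u'\sqsubseteq e\text{ or }y_h\sqsubseteq u'.\tag{$*$}$$

The graph $y_f$ has more nodes than $e$ and does not have $y_g$ as a subgraph. So $(*)$ for $h=g$ gives $y_f\not\sqsubseteq u$. Now $(*)$ for $h=f$ gives $u\sqsubseteq e$. Since $u\ne e$, we obtain $u\sqsubseteq t$.

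*Part II.* Let $t$ be reduced and acyclic, and let $u\sqsubseteq t$. Then $e$ is unique and differs from $u$. The graph $y_h$ is reduced and fresh, so $\mathrm{ring}(y_h)=0$. Build $w$ with two nodes $\nu_1,\nu_2$ over one copy $V$ of $e$. Build $x$ by adding a root whose $g$-edge leads to the node of $V$ that generates $u$.

In $w$ and in $x$, the only distinct nodes generating the same graph are $\nu_1$ and $\nu_2$. Up to inversion, an asymmetric gluing thus maps $\nu_1$ to $\nu_2$ and fixes $V$. Its domain contains no node above $\nu_1$, since such a node would be fixed and would force $\nu_1$ to be fixed. Its domain does not contain $\nu_2$, since it would then be symmetric. So $\mathrm{asym}(w)=\mathrm{asym}(x)=2$. Both graphs are fresh, and $\mathrm{Test}_h(u,e)$ follows. □

**Lemma 6.4** *For $2\le s<\infty$, the structure $\mathcal G_s$ is as hard as arithmetic.*

**Proof.** Let $U(u)$ be

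$$\mathrm{Sub}(u,u)\wedge\mathrm{Sub}(\ell,u)\wedge\forall v\,\bigl(\mathrm{Sub}(v,u)\wedge v\ne\ell\to\exists v'\,(v:[f{:}\,v']\wedge\mathrm{Sub}(v',u))\bigr).$$

If $U(u)$ holds, then $u,uf,uff,\dots$ all have the form $[f{:}\,v']$ until $\ell$ is reached. It is reached, because $\ell\sqsubseteq u$. So $u$ is a finite $f$-chain ending in $\ell$. Conversely, these chains are reduced and acyclic, and so they satisfy $U$.

Let $\approx$ be equality. A container whose base is one sufficiently long chain is clean, reduced and acyclic. Lemmas 6.3 and 4.2 give the claim. □

### 6.3 Infinite Signatures

**Lemma 6.5** *If the signature is infinite, then $\mathcal G_0$ and $\mathcal G_1$ are as hard as arithmetic.*

**Proof.** In these structures a solution of $x:[f{:}\,a\ \ g{:}\,b]$ is fresh if and only if it differs from $a$ and $b$. So formulae can compare $N(a,b)$ with constants.

Let $U(u)$ be $uf\ell\wedge N(u,u)=3$, and let $\approx$ be equality. A member of $\mathcal G_1$ with $k$ nodes has at least $k+1$ closed sets. Hence $U$ consists of the two-node graphs $u$ with $uf=\ell$. There are infinitely many, since we can vary the sort of the root or the feature of a second edge to the leaf.

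Let $T(u,v,c)$ be

$$N(\ell,c)=2\wedge N(u,c)\ge3\wedge N(v,c)\ge3\wedge\exists w\,\bigl(w:[f{:}\,u\ \ g{:}\,v]\wedge N(w,c)\ge6\bigr).$$

The first conjunct says that exactly one node of $c$ generates $\ell$. Given this, the next two say that $u,v\sqsubseteq c$. Requirement (2) of Lemma 4.1 follows.

Given $R$, take as base a single leaf with one node above it for each member of $U$ occurring in $R$. The resulting container $c$ is clean and reduced. For distinct $u,v\in U$ there are two choices of $w$, and each closed subset of $w$ is the domain of at most one gluing with $c$.

If $w$ has two leaves, at most one of them can be glued, and $N(w,c)\le5$. If $w$ has one leaf, it has six closed sets, and $N(w,c)\ge6$ holds if and only if $w\sqsubseteq c$. This is the case exactly if $(u,v)\in R$. Hence $R_c=R$. □

## 7 Cores

We now turn to decidability. Up to and including Theorem 8.2, the signature is finite and $s\in\{0,1\}$. Graphs have no cycles except, if $s=1$, loops.

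The **head** of a node consists of its sort (if any), its arity, and the set of features labeling its loops. The remaining features of its arity are **proper**, and the successors under these are its **children**. The **height** of a node is the length of a longest path from it that uses no loop. We apply these notions to feature graphs through their roots. There are finitely many heads, and finitely many feature graphs of each height. Quotient maps of gluings preserve heads and heights.

A **slot** of a graph is a head together with a choice of a node for each proper feature. Its **members** are the nodes with this head and these children. Its height is the height that a member would have.

By induction on height, a node is **$n$-rare** if its height is at most $n$, its children are $n$-rare, and its slot has at most $n$ members. A slot is **$n$-crowded** if its height is at most $n$, its children are $n$-rare, and it has more than $n$ members.

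The **$n$-core** of a graph consists of the $n$-rare nodes and $n+1$ members of every $n$-crowded slot. It is a closed set, and it is unique up to isomorphism. For feature graphs we write $a\sim_nb$ if they have the same head and isomorphic $n$-cores.

**Proposition 7.1**

1. *The number of nodes of an $n$-core has a computable bound $C(n)$.*
2. *If $n\le n'$, then a graph and its $n'$-core have the same $n$-rare nodes and $n$-crowded slots. Hence $\sim_{n'}$ refines $\sim_n$.*
3. *Let $H=n+C(n)+2$. If $a$ has height greater than $H$, then the $\sim_n$-class of $a$ contains graphs of every height greater than $H$.*
4. *For every $H$ one can compute an $n$ such that every feature graph of height at most $H$ is alone in its $\sim_n$-class.*

**Proof.** (1) A bound on the number of core nodes below height $i$ bounds the number of slots over them. Each slot contributes at most $n+1$ nodes, and heights are at most $n$.

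(2) Every $n$-rare node is $n'$-rare. Of a slot of height at most $n$ with $n$-rare children, the $n'$-core therefore retains either all members or $n'+1$ of them. The claim follows by induction on height.

(3) Let $\nu$ be a lowest node of $a$ that is not $n$-rare. Its children are $n$-rare. Either it has height $n+1$, or it lies in a crowded slot, in which case we choose the core so as to contain it. Keep only the core and $\nu$.

On top of $\nu$, build an $f$-chain of $C(n)$ new nodes whose $g$-edges hit all nodes of the core. Its top has height less than $H$. We may prolong the chain by nodes with $g$-edges to $\nu$, each of which raises the height by one. Finally add a root with the head of $a$, all of whose proper features lead to the top of the chain. Every new node has a child that is not $n$-rare, so the $n$-core is unchanged.

(4) Let $n$ be the number of paths of length at most $H$. Then $n>H$. A feature graph $a$ of height at most $H$ has at most $n$ nodes and is its own $n$-core. If $b\sim_na$, then $b$ has no crowded slot. A lowest node of $b$ that is not $n$-rare would have height at most $H+1\le n$, and so would lie in a crowded slot. Thus $b$ is its own core as well. The root is the unique highest node, and hence $b=a$. □

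For the next two lemmas, fix $n$ and a finite family of summands. Let $Q$ be the set of nodes that are $n$-rare in their summand. Every gluing $\rho$ restricts to a gluing $\sigma$ on $Q$. We then call $\rho$ an **extension** of $\sigma$.

**Lemma 7.2** *Up to isomorphism, the $n$-core of the quotient by an extension of $\sigma$ is determined by the graph on $Q$, the $n$-crowded slots of the summands, and $\sigma$.*

**Proof.** Each summand embeds in the quotient as a closed set. By induction on height, every preimage of an $n$-rare node of the quotient is therefore in $Q$. So the $n$-rare nodes of the quotient form a subset of $Q/\sigma$.

We determine this subset and the crowded slots by induction on height. Consider a slot of the quotient of height at most $n$ whose children are $n$-rare. All preimages of these children lie in $Q$, and each child has at most one preimage per summand. So in each summand at most one slot maps to the given slot, and $\sigma$ determines which.

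If one of these slots is crowded, then so is the given slot. Otherwise all their members lie in $Q$, and the members of the given slot can be counted in $Q/\sigma$. □

Two numbers **agree up to** $m$ if they are equal or both at least $m$.

**Lemma 7.3** *Let $n'=n+m$. The number of extensions of $\sigma$ to the summands and the number of its extensions to their $n'$-cores agree up to $m$.*

**Proof.** Call a node *glued* if its class is not a singleton. The glued nodes form a closed set. Let $K$ be the union of the $n'$-cores. The gluings of the cores can be identified with the gluings that glue only nodes of $K$. Restricting a gluing to a closed set, and making all other nodes singletons, gives again a gluing.

If the extensions of $\sigma$ glue only $n'$-rare nodes, the two numbers are equal. Otherwise take an extension $\rho$ that glues a node which is not $n'$-rare, and let $\mu$ be a lowest such node. All glued nodes lower than $\mu$ are $n'$-rare and lie in $K$. It suffices to find $m$ extensions that glue only nodes of $K$. We distinguish two cases.

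1. *The height of $\mu$ exceeds $n'$.* Then $\rho$ glues nodes of every height up to $n'$. For $n\le i\le n'$, restrict $\rho$ to the nodes of height at most $i$. These are $m+1$ distinct extensions of the required kind.

2. *The height of $\mu$ is at most $n'$.* Then its slot is $n'$-crowded. It has $n'+1$ members in $K$, none of which is in $Q$. Let $\rho^-$ be the restriction of $\rho$ to the union of $Q$ and the nodes lower than $\mu$.

   Let $\nu\ne\mu$ be $\rho$-equivalent to $\mu$. Its children are glued and lower than $\mu$, hence $n'$-rare. If $\nu\in K$, put $\nu'=\nu$. Otherwise the slot of $\nu$ is $n'$-crowded, and we let $\nu'$ be a member of it in $K$.

   The $\rho^-$-class of $\nu'$ is a singleton or is contained in the $\rho$-class of $\mu$ with $\mu$ removed. In either case it contains no node from the summand of $\mu$. So we may add to this class any one of the $n'+1$ members of the slot of $\mu$ in $K$. The result is a gluing, since the children of $\mu$ and $\nu$ are $\rho^-$-equivalent. It extends $\sigma$ and glues only nodes of $K$. □

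**Proposition 7.4** *Let $z$ be a feature graph of height greater than $n$ with children $a_h$. Let $b_h\sim_{n+m}a_h$ for each proper feature $h$, where some $b_h$ has height at least $n$. Then the sizes of*

$$P=\{x\sim_nz\mid x\text{ has the children }a_h\}\quad\text{and}\quad P'=\{x\sim_nz\mid x\text{ has the children }b_h\}$$

*agree up to $m$.*

**Proof.** Deleting the loops at the root makes a graph fresh. So by Proposition 3.1, the graphs with the head of $z$ and given children correspond to the gluings of these children. For both families the root has height greater than $n$ and does not affect the $n$-core.

By Lemma 7.2, $|P|$ is the sum of the numbers of extensions of those $\sigma$ that produce the $n$-core of $z$. By Proposition 7.1(2) and Lemma 7.3, this sum is determined up to $m$ by the $(n+m)$-cores of the $a_h$. The same holds for $P'$ and the $b_h$, and corresponding cores are isomorphic. □

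## 8 The Decision Procedure

For a tuple $\bar a=(a_1,\dots,a_l)$ of feature graphs, let $S_d(\bar a)$ be the set of all defined $a_ip$ with $|p|\le d$. We write $\bar a\equiv_{d,n}\bar b$ if there is an injection $\theta$ on $S_d(\bar a)$ such that

$$\theta(u)\sim_nu\quad\text{and}\quad\theta(a_ip)=b_ip$$

for all $u\in S_d(\bar a)$ and all defined $a_ip$ with $|p|\le d$.

Since $\sim_n$ preserves arities, $\theta$ maps $S_j(\bar a)$ onto $S_j(\bar b)$ for every $j\le d$. So $\equiv_{d,n}$ is an equivalence relation, and it becomes finer as $d$ and $n$ grow. For $d\ge1$, equivalent tuples satisfy the same equations, sort constraints and feature constraints.

**Lemma 8.1** *From $l$, $d$ and $n$ one can compute $d'$, $n'$, $H$ and $r$ with the following property. Suppose $\bar a\equiv_{d',n'}\bar b$ for $l$-tuples $\bar a,\bar b$, and let $H'$ be the maximum of $H$ and the heights in $\bar b$. Then for every $a$ there is a $b$ of height at most $H'+(r+1)^2$ such that $\bar aa\equiv_{d,n}\bar bb$.*

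**Proof.** Let $\pi(j)$ be the number of paths of length at most $j$. Put

$$r=\pi(d),\qquad d'=d+(r+1)^2,\qquad m=l\,\pi(d')+r+1,$$

and let $n_i=n+(r-i)m$ for $0\le i\le r$. Put $H=n_0+C(n_0)+2$, and call a feature graph *small* if its height is at most $H$. By Proposition 7.1 we can choose $n'\ge n_0$ such that every small graph is alone in its $\sim_{n'}$-class.

Let $\theta_0$ witness $\bar a\equiv_{d',n'}\bar b$. Both $\theta_0$ and its inverse fix small graphs. Write $S_j=S_j(\bar a)$, $S'_j=S_j(\bar b)$ and $X=S_d(a)$.

Since $|X|\le r$, two consecutive sets among $X\cap S_{d+i(r+1)}$, $0\le i\le r+1$, coincide. So there is a $j\ge d$ with $j+r+1\le d'$ and

$$X\cap S_{j+r+1}=X\cap S_j.\tag{1}$$

Let $E=\{ap\mid |p|<d\}$. We divide the members of $X-S_j$ that are not small into the set $Z$ of those in $E$ and the set $W$ of the others. We now define an injection $\theta$ on $S_j\cup X$ that fixes small graphs and maps no other graph to a small one.

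*Step 1.* Let $\theta$ be $\theta_0$ on $S_j$ and the identity on the small members of $X$. This is well defined and injective. All images have height at most $H'$.

*Step 2.* Using Proposition 7.1(3), map the $i$th member of $W$ to a $\sim_{n_0}$-equivalent graph of height exactly $H'+i(r+1)$. These images lie outside $S'_{d'}$.

*Step 3.* List $Z$ as $z_1,z_2,\dots$ in order of height. We choose the $\theta(z_i)$ in turn so that:

- (a) $\theta(z_i)\sim_{n_i}z_i$, and $\theta(z_i)h=\theta(z_ih)$ for every proper feature $h$ of $z_i$
- (b) $\theta(z_i)$ is not in $S'_{j+r+1-i}$ and differs from $\theta(z_1),\dots,\theta(z_{i-1})$.

The children of $z_i$ lie in $X$ and already have $\sim_{n_{i-1}}$-equivalent images. One of them has height at least $H$, and so does its image. Let $P$ be the set of graphs that are $\sim_{n_i}$-equivalent to $z_i$ and have the same children as $z_i$. Let $P'$ be the set of graphs satisfying (a). By Proposition 7.4, $|P|$ and $|P'|$ agree up to $m$.

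Condition (b) excludes fewer than $m$ members of $P'$. We assign to each excluded member an element of $P$.

1. *The excluded member is $\theta(z_k)$ with $k<i$.* Then $z_k\sim_{n_i}z_i$. Since $\theta$ is injective so far, $z_k$ and $z_i$ have the same children. We assign $z_k\in P$.

2. *The excluded member is $\theta_0(u)$ with $u\in S_{j+r+1-i}$.* For every proper feature $h$ we have
$$\theta(z_ih)=\theta_0(uh)\in S'_{j+r+2-i}.$$
So $z_ih\notin W$ by Step 2, and $z_ih\notin Z$ by (b) for the earlier indices. Hence $z_ih$ is small or lies in $S_j$, and in both cases $z_ih=uh$. Since also $u\sim_{n_i}z_i$, we may assign $u\in P$.

By (1), no member of $Z$ lies in $S_{j+r+1}$. The assignment is therefore injective and misses $z_i\in P$. So fewer than $\min(|P|,m)$ members of $P'$ are excluded, and $\theta(z_i)$ can be chosen.

We check that $\theta$ remains injective. By (b), the new image differs from the images of $S_j$ and of the earlier $z_k$. It is not small, since it has a child of height at least $H$. By induction, its height exceeds that of some image from Steps 1 and 2 by a number between $1$ and $i\le r$. So its height is none of those used in Step 2. This completes Step 3.

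Put $b=\theta(a)$. The height bound follows from the estimates just made. It remains to show that $\theta(uh)=\theta(u)h$ whenever $u\in E$ and $uh$ is defined.

If $u\in S_j$, then $uh\in X\cap S_{j+1}$, so $uh\in S_j$ by (1), and we can use $\theta_0$. If $u$ is small, then $\theta$ fixes $u$ and $uh$. If $u\in Z$, we use (a) and the fact that heads record loops. Hence $\theta(ap)=bp$ for $|p|\le d$, and $\theta$ witnesses $\bar aa\equiv_{d,n}\bar bb$. □

**Theorem 8.2** *Over a finite signature, the theories of $\mathcal G_0$ and $\mathcal G_1$ are decidable. For every formula one can compute $d$ and $n$ such that the set of its solutions is a union of $\equiv_{d,n}$-classes.*

**Proof.** We compute $d$ and $n$ by induction on the formula. For atomic formulae take $d=1$ and $n=0$. For Boolean combinations take maxima. For $\exists x\,\phi$ apply Lemma 8.1 to the numbers for $\phi$.

To evaluate $\exists x\,\phi$ at a given tuple $\bar a$, apply Lemma 8.1 with $\bar b=\bar a$. If there is a witness, there is one within a computable bound on the height. The finitely many graphs within this bound can be listed, and $\phi$ can be evaluated recursively at each of them. □

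**Corollary 8.3** *Let the signature have at least two features, and let $0\le s\le\infty$. The theory of $\mathcal G_s$ with arity constraints is decidable if the signature is finite and $s\le1$. In all other cases it is many-one equivalent to true arithmetic. If there are finitely many features, the same holds without arity constraints.*

**Proof.** Combine Theorem 8.2 with Lemmas 6.1, 6.4 and 6.5, and recall that arity constraints are definable when FEA is finite. □
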